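\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\conc}{conc}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hon}{\mathcal{H}}

\title{\Large Agreeing on a CVaR Curve with Byzantine Agents:\\ Limits of Risk-Aware Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-aware agents that share an environment need to agree on the conditional value-at-risk (CVaR) of an accumulated cost at every confidence level $y$.
The CVaR QD-Learning algorithm of Al Maruf et al.\ reaches consensus while keeping $y\CVaR_y$ concave in $y$, but it assumes that all $N$ agents are honest.
In this paper, we study how far these two properties extend when $f$ agents are Byzantine and accumulated costs lie in $[0,1]$.
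We first ask that the value agreed at each level be the optimal CVaR of some mixture of honest costs.
With a trusted controller and a known environment, $N\geq 2f+1$ suffices if concavity is dropped.
With concavity, the minimax error is $0$ for $N\geq 3f+1$ and exactly $1/8$ for $2f+1\leq N\leq 3f$.
We then construct a linear-time filter under which a QD-type update with bounded concave innovations keeps concavity and reaches consensus on every $(3f+1)$-robust graph.
Neither this condition nor the rate depends on the number of levels.
We exhibit a $3f$-robust graph, and bounded concave innovations, for which no filter that stays within the trimmed range of its inputs achieves both properties.
Finally, if one mixture has to serve all levels in $[y_0,1]$ and $N\geq 6f$, the minimax error of the controller is of order $\min\{f/N,\,(f/N)^2\ln(1/y_0)\}$.
The guarantees concern value functions, not policies.
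\end{abstract}

\section{Introduction}\label{sec:intro}

Networked systems often have to assess a control task whose costs are spread over many agents.
In QD-learning~\cite{kar}, each agent observes the global state and its own cost, and combines a local \emph{innovation} with a \emph{consensus} term formed from the value functions of its neighbors.
When rare and expensive outcomes matter, the expected cost is commonly replaced by the \emph{conditional value-at-risk (CVaR)}~\cite{ru,chow}.

Al Maruf et al.~\cite{source} combined these ideas in \emph{CVaR QD-Learning}, where an agent stores a value $Q(s,a,y)$ for every confidence level $y$.
Their algorithm is built on two properties.
The agents reach consensus \cite[Thm.~2]{source}, and $yQ(s,a,y)$ remains concave in $y$ \cite[Thm.~3]{source}.
Concavity makes their inner maximization tractable.
It is also needed for the table to have a meaning, since a table that violates it does not list the CVaRs of any random cost.
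They leave the case of malicious agents open.

Two standard defenses against $f$ Byzantine agents are available.
The first trims extreme values separately in each coordinate.
It reaches consensus on $(2f+1)$-robust graphs~\cite{leblanc}, and it underlies resilient risk-neutral QD-learning~\cite{xie}; see~\cite{lee} for recent work on attacked edges.
However, trimming does not preserve concavity.
The second keeps each iterate in the convex hull of the honest vectors, and therefore preserves concavity.
With $m$ confidence levels, it needs $N\geq(m+1)f+1$ agents~\cite{vg,mh}, and the known sufficient conditions on the graph also grow with $m$~\cite{vaidya}, for example $((m+1)f+1)$-robustness~\cite{yan}.
The experiment in~\cite{source} has $N=40$ and $m=100$, so this approach does not tolerate even one fault.

In this paper, we show that concavity has a price, and that the price does not grow with $m$.
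For accumulated costs in $[0,1]$, our contributions are as follows:
\begin{itemize}
\item A trusted controller that knows the environment can output a concave curve that matches a mixture of honest costs at each level when $N\geq3f+1$. For $2f+1\leq N\leq 3f$, the minimax error is exactly $1/8$, although it is $0$ without concavity (Theorem~\ref{thm:level}).
\item We give a closed-form filter that preserves concavity. With bounded concave innovations, it yields consensus on every $(3f+1)$-robust graph, even for a continuum of levels (Theorem~\ref{thm:cons}).
\item We construct a $3f$-robust graph on which consensus and concavity are incompatible for every safe filter, when the innovations track the agents' own optimal CVaR curves (Theorem~\ref{thm:graph}).
\item If the same mixture has to serve all levels in $[y_0,1]$ and $N\geq6f$, we determine the controller's minimax error up to absolute constants. For fixed $y_0$ it is quadratic in $f/N$, whatever the size of the environment (Theorem~\ref{thm:joint}).
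\end{itemize}

Several of our tools come from earlier work.
Comparing the output with a mixture of honest costs follows Su and Vaidya~\cite{su}.
Helly numbers are known to govern exact agreement on complete networks~\cite{nowak}, and the zero-error part of Theorem~\ref{thm:level} combines this principle with the three-point sandwich criterion of~\cite{baron}.
The shrinking-set argument for Theorem~\ref{thm:cons} is adapted from~\cite{leblanc}, and the partition attack for Theorem~\ref{thm:graph} from~\cite{vaidya}.
Theorem~\ref{thm:joint} uses a variant of Karasev's topological central point theorem~\cite{karasev}, along with the classical quadratic rate of free-knot approximation of concave functions~\cite{rote}.
To our knowledge, the filter, its sharp robustness threshold, and the two minimax errors are new.

Sec.~\ref{sec:setup} states the problems.
Sec.~\ref{sec:price} computes the price of concavity for a trusted controller.
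Sec.~\ref{sec:filter} constructs the filter, and Sec.~\ref{sec:graph} proves the matching lower bound.
Sec.~\ref{sec:joint} treats a single mixture for all levels, and Sec.~\ref{sec:concl} concludes.

\section{Setup and Problem Formulation}\label{sec:setup}

This section describes the Markov game, the curves on which the agents must agree, and the two forms of communication that we study.

\subsection{Setup}

As in~\cite{source}, $N$ agents observe a Markov game with finite state and action spaces, transition probabilities $P$, discount factor $\gamma\in(0,1)$, and initial state $s_0$.
States and actions are global.
Agent $n$ has a deterministic local cost $c_n(s,a)$, and accumulates $C_n=\sum_{t\geq0}\gamma^tc_n(s_t,a_t)$.
We normalize so that $C_n\in[0,1]$ on every possible trajectory from $s_0$, and call such a cost function \emph{admissible}.

An unknown set $F$ of agents is \emph{Byzantine}, and may send arbitrary messages.
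The other agents form the honest set $\Hon$.
Unless stated otherwise, $|F|\leq f$, where $1\leq f<N$.
A communication graph is \emph{$r$-robust}~\cite{leblanc} if, of any two disjoint nonempty vertex sets, at least one contains a vertex with $r$ or more neighbors outside that set.

\subsection{CVaR Curves}

For a random variable $Z\in[0,1]$ and $y\in(0,1]$, we have~\cite{ru}
\begin{align}\label{eq:ru}
y\CVaR_y(Z)=\min_{w\in[0,1]}\big\{yw+\mathbb{E}(Z-w)^+\big\}.
\end{align}
Let $\Delta$ be the set of probability vectors on the agents, and let $\Delta_\Hon$ consist of those supported on $\Hon$.
For $\lambda\in\Delta$, define
\begin{align*}
V_\lambda(y)&:=\inf_\pi\CVaR_y\Big(\sum\nolimits_n\lambda_nC_n\,\Big|\,s_0,\pi\Big),\\
g_\lambda(y)&:=yV_\lambda(y),\qquad g_\lambda(0):=0,
\end{align*}
where $\pi$ ranges over history-dependent policies.
Uniform weights give the objective of~\cite{source}.
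We write $V_n$ and $g_n$ when all the weight is on agent $n$.
These definitions do not use the risk-level Bellman recursion, which need not compute the optimal CVaR~\cite{hau}.

A \emph{curve} is a concave, nondecreasing, $1$-Lipschitz function on $[0,1]$ that vanishes at $0$.

\begin{lemma}\label{lem:basic}
Every $g_\lambda$ is a curve, and
\begin{align}\label{eq:lip}
|V_\lambda(y)-V_{\lambda'}(y)|\leq\tfrac12\|\lambda-\lambda'\|_1 .
\end{align}
For each $y$, every number between $\min_{n\in\Hon}V_n(y)$ and $\max_{n\in\Hon}V_n(y)$ equals $V_\lambda(y)$ for some $\lambda\in\Delta_\Hon$.
\end{lemma}

\begin{proof}
By Eqn.~\eqref{eq:ru}, whose right side vanishes at $y=0$, $g_\lambda$ is an infimum of affine functions with slopes in $[0,1]$.
On every trajectory, the two mixed costs differ by at most $\frac12\|\lambda-\lambda'\|_1$, which gives Eqn.~\eqref{eq:lip}.
The last claim follows from the intermediate value theorem.
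\end{proof}

A function $h$ on a set $\Y\subseteq[0,1]$ is concave if $h(y)\geq\theta h(y_1)+(1-\theta)h(y_2)$ whenever $y=\theta y_1+(1-\theta)y_2$ with $y,y_1,y_2\in\Y$ and $\theta\in[0,1]$.
For an arbitrary $h$, let $(\conc h)(y)$ be the supremum of the right side over all such representations of $y$.
When it is finite, $\conc h$ is the least concave majorant of $h$.

\subsection{QD-Learning with a Filter}

Fix a state-action pair, let $k$ count its updates, and write $q_{n,k}(y)=yQ_{n,k}(s,a,y)$.
Each honest agent sends $q_{n,k}$ to its neighbors and sets
\begin{align}\label{eq:update}
q_{n,k+1}=(1-\alpha_k-\beta_k)q_{n,k}+\beta_k\Phi_{n,k}+\alpha_kI_{n,k},
\end{align}
where $\alpha_k,\beta_k\geq0$ and $\alpha_k+\beta_k\leq1$.
Here $I_{n,k}$ is the innovation.
The function $\Phi_{n,k}$ is the output of a \emph{filter}, which replaces the linear averaging in~\cite{source}.

A filter is \emph{safe} if the following holds after deleting any $f$ or fewer of the received messages: at every $y$, its output lies between the smallest and the largest of $q_{n,k}(y)$ and the remaining values.
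This is the usual trimming requirement.
It keeps the output in the honest range, whichever $f$ neighbors are Byzantine.

\subsection{Problem Formulation}

For Eqn.~\eqref{eq:update}, we ask how robust the graph must be for a safe filter to give both consensus and concavity.

We also ask what can be achieved with no restriction on communication.
In a \emph{protocol}, a trusted controller exchanges arbitrary messages with the agents, possibly using randomness, and outputs a function $\hat V$ on $\Y\subseteq(0,1]$.
Everyone knows $P$, and agent $n$ knows $c_n$.
The protocol is \emph{concave} if $\hat g(y):=y\hat V(y)$ is always concave.
Since the controller cannot identify $\Hon$, we compare $\hat V$ with mixtures of honest costs, through the \emph{levelwise} and \emph{joint} errors
\begin{align*}
e_{\rm lev}&:=\sup_{y\in\Y}\ \min_{\lambda\in\Delta_\Hon}|\hat V(y)-V_\lambda(y)|,\\
e_{\rm joint}&:=\min_{\lambda\in\Delta_\Hon}\ \sup_{y\in\Y}|\hat V(y)-V_\lambda(y)|.
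\end{align*}
The \emph{minimax error} is the infimum over protocols of the worst expected error over all games and Byzantine behaviors.
In the risk-neutral case $\Y=\{1\}$, the two errors coincide, and the median makes them zero when $N\geq2f+1$.

\section{The Price of Concavity}\label{sec:price}

In this section, we determine the minimax levelwise error.
We first describe two devices that are used in our lower bounds.

In a \emph{lottery}, there is one action, and $s_0$ has zero cost and leads to a random absorbing state $\omega$ in a finite ordered set.
Choosing $c_n(\omega)=(1-\gamma)X_n(\omega)/\gamma$ gives $C_n=X_n(\omega)$ for any desired $X_n(\omega)\in[0,1]$.
We always take every $X_n$ to be nonincreasing in $\omega$.
The same outcomes then form the worst $y$-fraction for every mixture, so that
\begin{align}\label{eq:linear}
g_\lambda=\sum\nolimits_n\lambda_ng_n .
\end{align}

\begin{lemma}[Indistinguishability]\label{lem:ind}
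Split the agents into groups $G_1,\dots,G_K$ of size at most $f$, and let all agents follow the protocol.
Let $e_i$ be the error of the resulting output when $G_i$ is designated as Byzantine.
If a fixed weighted average of $e_1,\dots,e_K$ is at least $\varepsilon$ for every possible output, then the worst expected error is at least $\varepsilon$.
\end{lemma}

\begin{proof}
Following the protocol is a permitted Byzantine behavior, and the law of the output does not depend on the designation.
Taking expectations shows that $\mathbb{E}e_i\geq\varepsilon$ for some $i$.
\end{proof}

Our main example is a lottery with two outcomes, of probabilities $p$ and $1-p$, where $0<p<\frac12$.
Let $b=(\frac12-p)/(1-p)$.
There are three types of agents:
\begin{align}\label{eq:types}
\begin{array}{c|c|ccc}
\text{type}&X&g(p)&g(2p)&g(1)\\\hline
1&(1,0)&p&p&p\\
2&(1/2,1/2)&p/2&p&1/2\\
3&(1,b)&p&(1+b)p&1/2
\end{array}
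\end{align}
At each of the three levels, two of the types agree.
However, the majority values $(p,p,\frac12)$ do not lie on any concave function.

\begin{theorem}\label{thm:level}
Let $\Y=(0,1]$ and $N\geq2f+1$.
The minimax levelwise error over all protocols is $0$.
Over concave protocols, it is $0$ if $N\geq3f+1$, and $1/8$ if $N\leq3f$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
Each agent reports $g_n$.
Let $\ell(y)$ be the $(f+1)$-th smallest report at $y$, and let $\underline g$ and $\bar g$ be the pointwise minimum and maximum of the honest curves.
At least $f+1$ reports are at most $\ell(y)$, and at least $N-f\geq f+1$ are at least $\ell(y)$.
Hence $\underline g\leq\ell\leq\bar g$, and $\hat g=\ell$ has zero error by Lemma~\ref{lem:basic}.

Suppose $N\geq3f+1$, and fix $y_1,y_2$.
At most $f$ reports are strictly below $\ell$ at $y_1$, at most $f$ are strictly below it at $y_2$, and at most $f$ are Byzantine.
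Some honest curve is therefore at least $\ell$ at both points, and by concavity it lies above the chord joining them.
Thus $\underline g\leq\conc\ell\leq\bar g$, and $\hat g=\conc\ell$ has zero error.

Suppose only that $N\geq2f+1$.
Fix $y$, and let $v=\bar g(y)/y\in[0,1]$.
Since the honest functions are curves, $\bar g(z)\leq vz$ for $z\geq y$, and $\bar g(z)\leq\min\{z,vy\}$ for $z\leq y$.
In both cases, $\bar g(z)\leq vz+(1-v)vy$.
This bound is affine in $z$, so
\begin{align*}
(\conc\ell)(y)\leq\bar g(y)+v(1-v)y\leq\bar g(y)+y/4 .
\end{align*}
The concave output $\hat g(y)=(\conc\ell)(y)-y/8$ therefore has error at most $1/8$.

\emph{Lower bound.}
Let $N\leq3f$.
Form three groups of size at most $f$, and give $G_i$ the type $i$ in Eqn.~\eqref{eq:types}.
By Eqn.~\eqref{eq:linear},
\begin{align*}
\hat V(1)\geq\tfrac12-e_1,\quad\hat V(p)\geq1-e_2,\quad\hat V(2p)\leq\tfrac12+e_3 .
\end{align*}
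Let $\theta=(1-2p)/(1-p)$, so that $2p=\theta p+(1-\theta)$ and $(1-\theta)/p=2-\theta$.
Concavity of $\hat g$ gives
\begin{align*}
2\hat V(2p)\geq\theta\hat V(p)+(2-\theta)\hat V(1).
\end{align*}
Hence $(2-\theta)e_1+\theta e_2+2e_3\geq\theta/2$.
The coefficients sum to $4$, so Lemma~\ref{lem:ind} gives an error of at least $\theta/8$.
Letting $p\to0$ completes the proof.
\end{proof}

The classical bound $N\geq3f+1$ for Byzantine agreement comes from conflicting messages, and disappears with a trusted controller.
The present bound holds although no agent sends conflicting messages.
It is also visible on the grid $\{0.01,0.02,\dots,1\}$ used in~\cite{source}.
With $N=40$, zero error is possible for $f\leq13$, whereas $p=0.01$ forces an error above $0.123$ on concave protocols for $14\leq f\leq19$.

\section{Concavity-Preserving Filter Construction}\label{sec:filter}

On a graph, a filter must be safe and concave, and it must also make progress.
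At each level, it has to move an extreme agent toward the others by a fraction that does not shrink as levels are added.
In this section, we obtain these properties from a single formula.

Consider an agent with a concave function $q$ on $\Y\subseteq[0,1]$ that receives $h_1,\dots,h_d$.
A missing or non-concave message is replaced by $q$.
For $j=1,2$, define pointwise
\begin{align*}
\ell_j&:=\min\{q,\ \text{$(jf+1)$-th smallest of }h_1,\dots,h_d\},\\
u_j&:=\max\{q,\ \text{$(jf+1)$-th largest of }h_1,\dots,h_d\},
\end{align*}
with $\ell_j=u_j=q$ if $d\leq jf$.
Then $\ell_1\leq\ell_2\leq q\leq u_2\leq u_1$, and any output between $\ell_1$ and $u_1$ is safe.
Our filter is
\begin{align}\label{eq:filter}
\Phi:=\conc\Big(\frac{2\ell_1+u_2}{3}\Big).
\end{align}
On $m$ sorted levels, it needs four order statistics per level and one upper convex hull, and so takes $O(md)$ time.

\begin{lemma}[Sandwich]\label{lem:filter}
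The function $\Phi$ is concave, and
\begin{align}\label{eq:sandwich}
\frac{2\ell_1+u_2}{3}\leq\Phi\leq\frac{2u_1+\ell_2}{3}.
\end{align}
In particular, $\ell_1\leq\Phi\leq u_1$, so the filter is safe.
\end{lemma}

\begin{proof}
Only the upper bound needs proof.
Let $y=\theta y_1+(1-\theta)y_2$.
We claim that
\begin{align}
\theta u_2(y_1)+(1-\theta)\ell_1(y_2)&\leq u_1(y),\label{eq:a}\\
\theta\ell_1(y_1)+(1-\theta)u_2(y_2)&\leq u_1(y),\label{eq:b}\\
\theta\ell_1(y_1)+(1-\theta)\ell_1(y_2)&\leq\ell_2(y).\label{eq:c}
\end{align}
Note that at any level, at most $f$ messages are strictly below $\ell_1$.

If $u_2(y_1)=q(y_1)$, the left side of Eqn.~\eqref{eq:a} is at most $q(y)\leq u_1(y)$, by concavity of $q$.
Otherwise, at least $2f+1$ messages are at least $u_2$ at $y_1$, and at least $f+1$ of these are also at least $\ell_1$ at $y_2$.
By concavity, the values of these $f+1$ messages at $y$ are at least the left side of Eqn.~\eqref{eq:a}, and hence so is $u_1(y)$.
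Eqn.~\eqref{eq:b} is symmetric.

The left side of Eqn.~\eqref{eq:c} is at most $q(y)$.
All but at most $2f$ messages are at least $\ell_1$ at both $y_1$ and $y_2$, so their values at $y$ are at least that left side.
This proves Eqn.~\eqref{eq:c}.

Adding the three inequalities shows that every chord of $2\ell_1+u_2$ has height at most $2u_1(y)+\ell_2(y)$ at $y$.
Taking the supremum over chords completes the proof.
\end{proof}

We now use this filter in Eqn.~\eqref{eq:update}, with the weights
\begin{align}\label{eq:weights}
\alpha_k=\frac{\alpha_0}{(k+1)^{\tau_1}},\qquad\beta_k=\frac{\beta_0}{(k+1)^{\tau_2}},
\end{align}
where $0\leq\tau_2<\tau_1\leq1$, $\alpha_0,\beta_0>0$, and $\alpha_0+\beta_0\leq\frac12$.
The next result holds along every sample path, so the innovations may depend on the past in any way.

\begin{theorem}[Resilient consensus]\label{thm:cons}
Let the graph be $(3f+1)$-robust, and let each honest agent have at most $f$ Byzantine neighbors, with no bound on their total number.
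Suppose that the honest initial functions and innovations are concave, and that at each $y\in\Y$ they all lie in an interval of length $B(y)$.
Under Eqns.~\eqref{eq:update}, \eqref{eq:filter} and \eqref{eq:weights}, the following hold for all $n,n'\in\Hon$ and $y\in\Y$.
\begin{enumerate}
\item Every $q_{n,k}$ is concave, and $q_{n,k}(y)$ stays in that interval.
\item For a constant $C$ that depends only on $N,\alpha_0,\beta_0,\tau_1,\tau_2$,
\begin{align*}
|q_{n,k}(y)-q_{n',k}(y)|\leq\frac{C\,B(y)}{(k+1)^{\tau_1-\tau_2}} .
\end{align*}
\item If $I_{l,k}(y)\to g_l(y)$ for all $l\in\Hon$, then the distance from $q_{n,k}(y)$ to $\{g_\lambda(y):\lambda\in\Delta_\Hon\}$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Concavity follows by induction from Lemma~\ref{lem:filter}.
In particular, honest messages are never replaced.
Fix $y$, and write $B=B(y)$ and $x_n(k)=q_{n,k}(y)$.
Let $\underline x(k)$ and $\bar x(k)$ be the smallest and largest honest values, and let $D(k)=\bar x(k)-\underline x(k)$.
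At each honest agent, $\underline x(k)\leq\ell_1(y)\leq u_1(y)\leq\bar x(k)$.
Therefore
\begin{align}\label{eq:max}
\bar x(k+1)\leq(1-\alpha_k)\bar x(k)+\alpha_k\max_{l\in\Hon}I_{l,k}(y),
\end{align}
and symmetrically for $\underline x$.
This proves the first claim.
Since $\sum_k\alpha_k=\infty$, it also proves the third, by Lemma~\ref{lem:basic}.

For the second claim, we may assume $B>0$.
Divide time into consecutive \emph{phases}, each ending as soon as its weights $\beta_k$ sum to at least $1$.
This sum is then at most $3/2$.
Since $4^{-\beta}\leq1-\beta\leq e^{-\beta}$ on $[0,\frac12]$, the product over a phase satisfies
\begin{align}\label{eq:prod}
\tfrac18\leq\prod\nolimits_k(1-\beta_k)\leq\tfrac12 .
\end{align}
An \emph{epoch} consists of $N$ phases.
Consider an epoch that starts at time $t$, and let the next one start at $t'$.
Put $R_k=B\sum_{i=t}^{k-1}\alpha_i$, and define the slacks
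\begin{align*}
v_n^+(k)&:=\bar x(t)+R_k-x_n(k),\\
v_n^-(k)&:=x_n(k)-\underline x(t)+R_k .
\end{align*}
They are nonnegative by Eqn.~\eqref{eq:max} and its counterpart for $\underline x$.
Using $I_{n,k}(y)-x_n(k)\leq B$, Eqn.~\eqref{eq:sandwich}, and $u_1(y)\leq\bar x(t)+R_k$, we obtain
\begin{align}\label{eq:slack}
v_n^+(k+1)&\geq(1-\beta_k)v_n^+(k)\nonumber\\
&\quad+\tfrac13\beta_k\big(\bar x(t)+R_k-\ell_2(y)\big),
\end{align}
where $\ell_2$ is computed by agent $n$ at time $k$.
The last term is nonnegative.
The same inequality holds for $v_n^-$, with $u_2(y)-\underline x(t)+R_k$ in the last term.

Let $\delta_j=48^{-j}D(t)/2$, and let $A_j^\pm$ be the set of honest agents with $v_n^\pm<\delta_j$ after $j$ phases of the epoch.
The sets $A_0^+$ and $A_0^-$ are disjoint, because $v_n^+(t)+v_n^-(t)=D(t)$.
By Eqns.~\eqref{eq:prod} and \eqref{eq:slack}, an honest agent outside $A_j^+$ has $v_n^+\geq\delta_j/8$ throughout the next phase.
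Thus $A_{j+1}^+\subseteq A_j^+$, and likewise $A_{j+1}^-\subseteq A_j^-$.

Suppose that $A_j^+$ and $A_j^-$ are both nonempty.
By robustness, one of them, say $A_j^+$, contains an agent $n$ with $3f+1$ neighbors outside it.
At least $2f+1$ of these are honest.
At agent $n$, we then have $\ell_2(y)\leq\bar x(t)+R_k-\delta_j/8$ throughout the next phase.
By Eqns.~\eqref{eq:prod} and \eqref{eq:slack}, at the end of that phase
\begin{align*}
v_n^+\geq\Big(1-\prod\nolimits_k(1-\beta_k)\Big)\frac{\delta_j}{24}\geq\delta_{j+1}.
\end{align*}
Hence $|A_j^+|+|A_j^-|$ decreases in each phase until one set is empty, and this happens within $N$ phases.

Let $\eta=48^{-N}/2$ and $\rho_k=\alpha_k/\beta_k$.
Since $\rho_k$ decreases, $R_{t'}\leq\frac32NB\rho_t$.
It follows that
\begin{align*}
D(t')\leq D(t)+2R_{t'}-\delta_N\leq(1-\eta)D(t)+3NB\rho_t .
\end{align*}
Let $t_i$ be the starting times of the epochs, and let $\zeta_i=D(t_i)/(B\rho_{t_i})$.
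Then $\zeta_0\leq1/\rho_0$, and
\begin{align*}
\zeta_{i+1}\leq\frac{\rho_{t_i}}{\rho_{t_{i+1}}}\big((1-\eta)\zeta_i+3N\big).
\end{align*}
The weights $\beta_k$ in an epoch have a bounded sum and $\tau_2<1$, so $t_{i+1}/t_i\to1$ and $\rho_{t_i}/\rho_{t_{i+1}}\to1$.
Thus $\zeta_i$ is bounded by a constant that depends only on $N$ and the weights.
Within epoch $i$, we have $D(k)\leq D(t_i)+3NB\rho_{t_i}$, and $\rho_{t_i}/\rho_k$ is bounded.
This proves the second claim.
\end{proof}

The constant $C$ from this proof is exponential in $N$, but does not depend on $\Y$.
The theorem applies to two natural innovations.

The first is that of~\cite{source}.
With $\Y=[0,1]$, for a transition $(s,a,s')$ of probability $p$, it reads
\begin{align}\label{eq:boot}
I(y)=y\,c_n(s,a)+\gamma\min_{a'}\max_z\ zQ_n(s',a',z),
\end{align}
where $z\in[0,1]$ and $0\leq y-pz\leq1-p$.
The feasible pairs $(y,z)$ form a convex set, so $I$ is concave whenever the stored functions are.
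By safety and induction, all honest functions remain bounded by the larger of their initial bound and $\max_{n\in\Hon}\|c_n\|_\infty/(1-\gamma)$.
Consensus and concavity therefore survive Byzantine agents at every pair that is visited infinitely often.

The second is the agent's own function $g_n$, computed with the empirical transition probabilities.
It is concave and bounded.
If all pairs are visited infinitely often, it converges almost surely to $g_n$ at each level, because the law of any finite part of the trajectory converges uniformly over policies.
By the third claim, the agents then attain asymptotically, at each level, the guarantee of Theorem~\ref{thm:level}, without a controller or knowledge of $P$.

\section{A Matching Lower Bound on Robustness}\label{sec:graph}

If concavity is dropped, the proof of Theorem~\ref{thm:cons} works on $(2f+1)$-robust graphs with the filter $(\ell_1+u_1)/2$.
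This section shows that, with concavity, $3f+1$ cannot be replaced by $3f$ for any safe filter.

Let $\mathcal{G}_f$ consist of three cliques $G_1,G_2,G_3$ of $6f$ vertices each, and a set $F$ of $f$ further vertices.
Each pair of cliques is joined by an $f$-regular bipartite graph.
Every vertex of $F$ is adjacent to all other vertices.

\begin{lemma}\label{lem:robust}
The graph $\mathcal{G}_f$ is $3f$-robust.
\end{lemma}

\begin{proof}
Suppose there are two disjoint nonempty sets in which every vertex has fewer than $3f$ neighbors outside its own set.
If such a set meets a clique $G_i$, it contains more than half of it.
The two sets therefore cannot meet the same clique, and one of them, $S$, meets at most one clique.
A vertex of $F\cap S$ would have at least $12f$ neighbors outside $S$, so $S$ lies within one clique.
Each vertex of $S$ then has at least $3f$ neighbors outside $S$, which is a contradiction.
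\end{proof}

Give the agents of $G_i$ the type $i$ in Eqn.~\eqref{eq:types}, with $p=\frac14$.
The agents in $F$ are Byzantine, and send to each honest agent a copy of that agent's current function.

\begin{theorem}\label{thm:graph}
In this example, let $\Y\supseteq\{\frac14,\frac12,1\}$.
Run Eqn.~\eqref{eq:update} with any safe filters, any initial functions, and any weights with $\sum_k\alpha_k=\infty$.
Suppose that $\limsup_k|I_{l,k}(y)-g_l(y)|\leq\varepsilon$ at these three levels for all $l\in\Hon$.
Then, for $n\in G_1$ and $n'\in G_2$,
\begin{align}\label{eq:obstruct}
\liminf_{k\to\infty}\Big\{&\big[2q_{n,k}(\tfrac14)+q_{n,k}(1)-3q_{n,k}(\tfrac12)\big]\nonumber\\
&+\big[q_{n',k}(1)-q_{n,k}(1)\big]\Big\}\geq\tfrac14-6\varepsilon .
\end{align}
In particular, if $\varepsilon<1/24$ and the honest functions are eventually concave, then they do not reach consensus.
\end{theorem}

\begin{proof}
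Fix $j\in\{1,2,3\}$, and let $\Hon_j=\Hon\setminus G_j$.
An agent in $\Hon_j$ receives exactly $f$ messages from $G_j$.
After these are deleted, every remaining message is the current function of an agent in $\Hon_j$.
By safety, Eqn.~\eqref{eq:max} and its counterpart for the minimum hold with $\Hon_j$ in place of $\Hon$.
At each of the three levels, all limit points of the values held in $\Hon_j$ therefore lie within $\varepsilon$ of the range of $\{g_l(y):l\in\Hon_j\}$.

We apply this with $j=2,3,1$ at the levels $\frac14,\frac12,1$, respectively.
By Eqn.~\eqref{eq:types}, each range is a single point, and we obtain
\begin{align*}
\liminf\nolimits_kq_{n,k}(\tfrac14)&\geq\tfrac14-\varepsilon,\\
\limsup\nolimits_kq_{n,k}(\tfrac12)&\leq\tfrac14+\varepsilon,\\
\liminf\nolimits_kq_{n',k}(1)&\geq\tfrac12-\varepsilon .
\end{align*}
The terms $q_{n,k}(1)$ in Eqn.~\eqref{eq:obstruct} cancel, so these bounds prove it.
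If $q_{n,k}$ is concave, the first bracket is nonpositive, and the second must stay bounded away from $0$ when $\varepsilon<1/24$.
\end{proof}

The filters in Theorem~\ref{thm:graph} may depend on the agent, the graph, and the past.
Taking $I_{l,k}=g_l$ satisfies the assumptions of Theorem~\ref{thm:cons} on the innovations, so its robustness parameter is optimal.
We do not claim this lower bound for the particular innovation in Eqn.~\eqref{eq:boot}, or for algorithms that relay messages instead of applying a safe filter.

\section{One Mixture for All Confidence Levels}\label{sec:joint}

A levelwise guarantee allows different mixtures at different levels.
A controller that weighs the mean against the tail needs both to refer to the same cost, which is what the joint error measures.
In this section, we determine its order.

The map $\lambda\mapsto V_\lambda$ is nonlinear in general, so we need a topological argument.
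Without the bound on the weights, the following lemma is Karasev's theorem \cite[Thm.~1.1]{karasev} for maps into $\mathbb{R}^r$.
We include a proof that also gives this bound.

\begin{lemma}[Central point]\label{lem:center}
Let $E:\Delta\to\mathbb{R}^r$ be continuous, and let $N>(r+1)f$.
For $|F|\leq f$, let $\Lambda_F$ be the set of $\lambda\in\Delta$ that vanish on $F$ and have all entries at most $1/(N-(r+1)f)$.
Then the sets $E(\Lambda_F)$ have a common point.
\end{lemma}

\begin{proof}
Suppose not, and let $W$ be a closed cube containing $E(\Delta)$.
The sets $W\setminus E(\Lambda_F)$ form an open cover of $W$.
Triangulate $W$ so finely that the star of each vertex lies in one of them, and assign the vertex to that $F$.
Let $\chi_F(x)$ be the sum of the barycentric coordinates of $x$ at the vertices assigned to $F$.
These functions are continuous and sum to $1$.
At most $r+1$ of them are nonzero at any point, and $\chi_F$ vanishes on $E(\Lambda_F)$.
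Define
\begin{align*}
w_n(x):=\max\Big\{0,\ 1-(r+1)\sum\nolimits_{F\ni n}\chi_F(x)\Big\}.
\end{align*}
Then $w_n\leq1$ and $\sum_nw_n\geq N-(r+1)f>0$.
Hence $\lambda(x):=w(x)/\sum_nw_n(x)$ is continuous, and satisfies the bound on the entries.
By Brouwer's theorem, $x=E(\lambda(x))$ for some $x\in W$.
Choose $F$ with $\chi_F(x)\geq1/(r+1)$.
Then $\lambda(x)$ vanishes on $F$, so $x\in E(\Lambda_F)$ and $\chi_F(x)=0$, which is a contradiction.
\end{proof}

For exact agreement, this lemma and the usual simplex example~\cite{vg,mh} give the same threshold as in vector consensus.

\begin{prop}\label{prop:exact}
If $\Y\subset(0,1]$ has $m$ levels, then the minimax joint error is $0$ if and only if $N\geq(m+1)f+1$.
\end{prop}

\begin{proof}
Let $N\geq(m+1)f+1$.
The controller collects the cost functions, and replaces inadmissible reports by zero.
It outputs the point given by Lemma~\ref{lem:center} for $E(\lambda)=(V_\lambda(y))_{y\in\Y}$, computed from the reports.
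This point is attained by a $\lambda$ that vanishes on the true Byzantine set.

Otherwise, form $m+1$ groups of size at most $f$, some of which may be empty.
Use a lottery with the curves $0$ and $\min\{y,y_i\}$ for $y_i\in\Y$, which arise from indicator costs of nested events.
The matrix $(\min\{y_i,y_j\})$ is nonsingular, so these curves, restricted to $\Y$, are the vertices of a simplex.
By Eqn.~\eqref{eq:linear}, $e_i$ is at least the distance from $\hat g$ to the facet that omits vertex $i$, in the norm $\max_y|h(y)|/y$.
The facets are compact and have no common point, so $\sum_ie_i$ is bounded away from $0$.
Lemma~\ref{lem:ind} completes the proof.
\end{proof}

On an interval of levels, we apply Lemma~\ref{lem:center} to a short code for the curve.
The code uses interpolation levels that move continuously with the curve.
Let $\Y=[y_0,1]$ with $0<y_0<1$, and let $L=\ln(1/y_0)$.

\begin{lemma}[Continuous code]\label{lem:code}
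For each integer $J\geq1$, there is a map from curves to $\mathbb{R}^{2J}$, continuous in the sup-norm, such that the image of $g$ determines a concave $\hat g$ with
\begin{align*}
0\leq\frac{g(y)-\hat g(y)}{y}\leq\frac{L}{4J^2}\qquad\text{for all }y\in[y_0,1].
\end{align*}
\end{lemma}

\begin{proof}
For $j=0,\dots,J$, choose $\psi_j$ with
\begin{align*}
\psi_j'(y)=\frac{\ln y}{L}+2-\frac{2j}{J},
\end{align*}
and let $z_j$ maximize $g-\psi_j$ on $[y_0,1]$.
This function is strictly concave, so $z_j$ is unique and depends continuously on $g$.
Since $\psi_0'\geq1$, $\psi_J'\leq0$, and $\psi_j'$ decreases with $j$, we have $y_0=z_0\leq z_1\leq\dots\leq z_J=1$.
The code consists of $z_1,\dots,z_{J-1}$ and $g(z_0),\dots,g(z_J)$.
We take $\hat g$ to be the linear interpolant of these points.

Suppose $a=z_j<z_{j+1}=b$.
By optimality, the one-sided derivatives satisfy $g'_+(a)\leq\psi_j'(a)$ and $g'_-(b)\geq\psi_{j+1}'(b)$.
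Thus $\sigma:=g'_+(a)-g'_-(b)\geq0$ satisfies $\sigma+\ln(b/a)/L\leq2/J$, which implies $\sigma\ln(b/a)\leq L/J^2$.
For $a<y<b$, the slopes of the chords of $g$ on $[a,y]$ and $[y,b]$ differ by at most $\sigma$.
Therefore
\begin{align*}
0\leq\frac{g(y)-\hat g(y)}{y}&\leq\sigma\,\frac{(y-a)(b-y)}{y(b-a)}\leq\sigma\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\\
&=\sigma\tanh\frac{\ln(b/a)}{4}\leq\frac{L}{4J^2},
\end{align*}
where the maximum over $y$ is attained at $\sqrt{ab}$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:joint}
Let $\Y=[y_0,1]$, $N\geq6f$, and $\varphi=f/N$.
The minimax joint error $\varepsilon^*$ satisfies
\begin{align*}
\tfrac1{10}\min\{\varphi,L\varphi^2\}\leq\varepsilon^*\leq\min\{\varphi,25L\varphi^2\}.
\end{align*}
The lower bound holds for all randomized protocols, already for games with one action.
The upper bound is attained by a deterministic concave protocol, using an honest mixture whose weights are all at most $2/N$.
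\end{theorem}

\begin{proof}
\emph{Upper bound.}
The controller collects the cost functions, and replaces inadmissible reports by zero.
By Eqn.~\eqref{eq:lip}, the value function of the uniform mixture of all reports is within $\varphi$ of that of the uniform mixture on $\Hon$.
This gives the bound $\varphi$.

For the other bound, let $J=\lfloor(N-2f)/(4f)\rfloor\geq1$.
Then $(2J+1)f\leq N/2$ and $N\leq(4J+6)f\leq10Jf$.
Let $E(\lambda)\in\mathbb{R}^{2J}$ be the code of $g_\lambda$, computed from the reports.
It is continuous by Lemmas~\ref{lem:basic} and~\ref{lem:code}.
The controller decodes the common point given by Lemma~\ref{lem:center}.
Whichever set is Byzantine, this point is the code of $g_\lambda$ for some $\lambda\in\Delta_\Hon$ with entries at most $2/N$.
The joint error is therefore at most $L/(4J^2)\leq25L\varphi^2$.

\emph{Lower bound.}
Form $K=\lceil N/f\rceil$ groups of size at most $f$.
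Let $z_i=y_0e^{iL/(K+1)}$ for $i=0,\dots,K+1$.
Take a lottery with outcomes $\omega\in\{1,\dots,K+1\}$ and $\Pr(\omega\leq i)=z_i$ for $i\geq1$.
The agents in $G_i$ pay $1$ if $\omega\leq i$, and $0$ otherwise.
If $\mu_i$ is the total weight that $\lambda$ gives to $G_i$, then Eqn.~\eqref{eq:linear} gives
\begin{align*}
g_\lambda(y)=\sum\nolimits_{i=1}^K\mu_i\min\{y,z_i\}.
\end{align*}
Let $\sigma_i(h)$ be the slope of the chord of a function $h$ on $[z_i,z_{i+1}]$.
Then $\sigma_0(g_\lambda)=1$, $\sigma_K(g_\lambda)=0$, and $\sigma_{i-1}(g_\lambda)-\sigma_i(g_\lambda)=\mu_i$.
If $|\hat V-V_\lambda|\leq e$ on $\Y$, then
\begin{align*}
|\sigma_i(\hat g)-\sigma_i(g_\lambda)|\leq e\,\frac{z_{i+1}+z_i}{z_{i+1}-z_i}=\kappa e,
\end{align*}
where $\kappa=\coth\frac{L}{2(K+1)}$.

When $G_i$ is designated as Byzantine, every honest mixture has $\mu_i=0$.
For each $i=1,\dots,K$, it follows that
\begin{align*}
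\sigma_{i-1}(\hat g)-\sigma_i(\hat g)&\leq2\kappa e_i,\\
\sigma_0(\hat g)-\sigma_K(\hat g)&\geq1-2\kappa e_i .
\end{align*}
Sum the first inequality over $i$, and average the second.
With $\bar e=\frac1K\sum_ie_i$, this yields $1\leq2\kappa(K+1)\bar e$.
Since $\varphi\leq\frac16$, we have $K+1\leq1/\varphi+2\leq4/(3\varphi)$.
Using $\tanh x\geq\frac34\min\{x,1\}$, we obtain
\begin{align*}
\bar e\geq\frac{3\varphi}{8}\tanh\frac{3L\varphi}{8}\geq\frac{27}{256}\min\{\varphi,L\varphi^2\}.
\end{align*}
Since $27/256>1/10$, Lemma~\ref{lem:ind} completes the proof.
\end{proof}

For fixed $y_0$, concavity thus improves the error from the order $f/N$ of plain averaging to $(f/N)^2$.
The improvement is lost once the range of levels extends down to $y_0=e^{-N/f}$.

\section{Conclusion}\label{sec:concl}

In this paper, we examined how far the consensus and concavity properties of CVaR QD-Learning extend to Byzantine agents.
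For levelwise guarantees, concavity raises the number of agents needed by a trusted controller from $2f+1$ to $3f+1$, and the minimax error in between is $1/8$.
For safe filters with general bounded concave innovations, $3f+1$ is also the smallest robustness that always suffices, regardless of the number of levels.
When one mixture must serve all of $[y_0,1]$ and $N\geq6f$, the minimax error is of order $\min\{f/N,(f/N)^2\ln(1/y_0)\}$.

Three questions remain open.
The protocol for the joint error rests on a fixed-point argument, and we do not know an efficient or iterative version of it.
The structure of the innovation in Eqn.~\eqref{eq:boot} might permit a weaker condition on the graph.
Finally, our guarantees concern values, and corresponding limits for the policy that the agents adopt remain to be found.

\end{document}
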